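# Maintaining Bivariate Mutual Information Estimates: Logarithmic Time for 3KL, Sublinear Time for KSG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mutual information of two real attributes is commonly estimated from nearest neighbors, with the 3KL or the KSG formula. For samples that change by insertions and deletions, Vollmer, Rutter and Böhm achieved update times of $O(\log n\log\log n)$ for the 3KL and $O(n)$ for the KSG. They proved a lower bound of $\Omega(\log n)$ for both and asked whether the KSG admits sublinear updates or a stronger lower bound. We keep their setting, with a constant number of neighbors and no repeated attribute values. With unit-cost real arithmetic, we maintain the exact 3KL estimate in optimal time $O(\log n)$ and the exact KSG estimate in time $\tilde O(n^{2/3})$. Both structures are deterministic, use linear space and have worst-case guarantees. For $O(\log n)$-bit integer data, we maintain the KSG estimate up to any fixed inverse-polynomial error in time $\tilde O(\sqrt n)$. At error $n^{-4}$, we prove that deterministic structures need $\Omega((\log n/\log\log n)^2)$ worst-case time in the cell-probe model. Finally, randomization gives error $o(n^{-1/2})$ with high probability in time $O(\log^4 n)$.

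## 1 INTRODUCTION

**Motivation.** Mutual information (MI) quantifies linear and non-linear dependence alike, which makes it attractive for monitoring data streams. Two standard estimators rely on nearest neighbors. The 3KL combines three entropy estimates of Kozachenko and Leonenko [16], and the KSG is due to Kraskov, Stögbauer and Grassberger [17]. A monitoring system needs a new estimate whenever a point arrives or expires.

Vollmer, Rutter and Böhm [22] showed that computing either estimate from scratch takes time $\Theta(n\log n)$ in the algebraic computation tree model. Hence updates take time $\Omega(\log n)$. Their structure DEMI updates both estimates in time $O(n)$. Its extension ADEMI updates the 3KL in time $O(\log n\log\log n)$, using $O(n\log^2 n)$ space. This leaves a small gap for the 3KL and an exponential gap for the KSG. They pose the latter as an open problem [22, Section 6.2].

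**Challenges.** For the 3KL, an update changes only a few terms, and the difficulty is to find them. ADEMI uses two-dimensional range and segment trees, which cause its overhead in time and space.

For the KSG, one update can change a linear number of terms, each by an amount that depends on its current value. A sublinear algorithm must therefore change a sum of non-linear terms without visiting them.

**Our Contributions.** Table 1 lists our bounds. They concern two attributes without repeated values and a constant number $k$ of neighbors. The notation $\tilde O$ hides polylogarithmic factors.

| Estimate | Additive error | Model | Update time in [22] | Worst-case update time here |
|---|---|---|---|---|
| 3KL | 0 | real RAM | $O(\log n\log\log n)$ | $O(\log n)$ |
| KSG | 0 | real RAM | $O(n)$ | $\tilde O(n^{2/3})$ |
| KSG | $n^{-c}$, $c$ constant | word RAM | – | $\tilde O(\sqrt n)$ |
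| KSG | $O(1/(\sqrt n\log n))$ with high probability | randomized real RAM | – | $O(\log^4 n)$ |
| KSG | $n^{-4}$ | deterministic cell probe | – | $\Omega((\log n/\log\log n)^2)$ |

Table 1: Overview of the results.

*A superlogarithmic lower bound.* Section 4 reduces weighted range counting to maintaining the KSG. The resulting bound needs no hardness conjecture. On the word RAM at error $n^{-4}$, it separates the deterministic worst-case update times of the two estimators.

*Optimal 3KL updates.* Section 5 closes the gap for the 3KL and reduces the space to $O(n)$. The tool is a dynamic structure that finds the nearest point in a quadrant in logarithmic time.

*Sublinear KSG updates.* Section 6 shows that the exact KSG estimate can be maintained in sublinear time, which answers the question of [22]. It also gives the two faster approximate structures.

## 2 FUNDAMENTALS

**Estimators.** Let $P\subseteq\mathbb R^2$ be a set of $n>k$ points with pairwise distinct $x$-values and pairwise distinct $y$-values. These values form the sets $X$ and $Y$. Distances use the $L_\infty$-norm, and ties among neighbors are broken by $x$-value. For $p=(x_p,y_p)\in P$, let $\epsilon_P(p)$, $\epsilon_X(p)$ and $\epsilon_Y(p)$ be the distances of $p$, $x_p$ and $y_p$ to their $k$-th nearest neighbors in $P$, $X$ and $Y$.

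We write $H_j=\sum_{i=1}^j 1/i$. The digamma function satisfies $\psi(j)=H_{j-1}-\gamma$, and Euler's constant $\gamma$ cancels in both estimators. Equation 4 of [22] becomes

$$\widehat{I}_{3KL}(P)=H_{n-1}-H_{k-1}+\frac1n\log\Pi,\qquad \Pi=\prod_{p\in P}\frac{\epsilon_X(p)\,\epsilon_Y(p)}{\epsilon_P(p)^2}. \tag{1}$$

Let $\delta(p)$ be the largest difference between $x_p$ and the $x$-value of one of the $k$ nearest neighbors of $p$ in $P$. The *$x$-interval* of $p$ is $J_p=[x_p-\delta(p),x_p+\delta(p)]$. Put

$$h(J_p)=|J_p\cap X|-2\ge 0,\qquad S_x=\sum_{p\in P}H_{h(J_p)}.$$

Thus $h(J_p)+1$ is the marginal count of $p$. Define $S_y$ symmetrically and let $S(P)=S_x+S_y$. Equation 6 of [22] becomes

$$\widehat{I}_{KSG}(P)=H_{n-1}+H_{k-1}-\frac1k-\frac{S(P)}n. \tag{2}$$

**Machine Models.** Exact results use the *real RAM*, with unit-cost arithmetic and comparisons and without a floor function. As in [22], reporting the 3KL requires evaluating a logarithm. Results on finite precision use the *word RAM*, with words of $\Theta(\log n)$ bits and integer coordinates of $O(\log n)$ bits. The *cell-probe model* has the same words but charges only for memory accesses, so its lower bounds apply to the word RAM.

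## 3 RELATED WORK

**Dynamic Estimation.** To our knowledge, the bounds of [22] are the best previous ones for exact maintenance. Ho et al. [13] also update KSG estimates incrementally, storing the marginal counts point by point. Keller et al. [15] approximate the KSG on time windows, and Vollmer and Böhm [21] refine an estimate iteratively on static data.

Gorle and Weissman [10] bound the variance of a KSG variant through the effect of replacing one point, which they control by marginal ranks. Our rank arguments in Sections 6.1 and 6.4 rest on the same observation.

**Geometric Searching.** ADEMI uses the $O(\log n\log\log n)$ nearest-neighbor structure of Kapoor and Smid [14]. For static points, square range queries are possible in logarithmic time and linear space [5, 6]. Closest to Section 5 is the static structure of Chan, Nekrich and Smid [5]. It represents pieces of a quadtree by their extreme points and shows that only constantly many pieces need closer inspection. We apply this idea on every level of a dynamic hierarchy, with representatives that can be merged in constant time.

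The underlying subdivision follows known designs. Its gap condition and packing argument come from fair-split trees and balanced box decompositions [1, 4]. Such trees were made dynamic by Callahan and Kosaraju [4] and by Bespamyatnikh [3], and de Berg et al. [7] study dynamic quadtrees on the real RAM. We include a construction only to have the precise properties we need.

**Further Techniques.** Section 6 uses kd-trees [2], lazy counters in the manner of Overmars and Yap [20], truncated expansions as in the fast multipole method [11], and global rebuilding [19]. Our lower bound builds on a theorem of Larsen [18].

## 4 LOWER BOUNDS

We study the two problems of [22]. Sets of constant size are always handled from scratch.

**Problem 1 (3KL-Update).** *Maintain $P$ under insertions and deletions, and report $\widehat I_{3KL}(P)$ after each update.*

**Problem 2 (KSG-Update).** *Maintain $P$ under insertions and deletions, and report $\widehat I_{KSG}(P)$ after each update.*

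A solution has *error $n^{-c}$* if each reported value is within $|P|^{-c}$ of the estimate.

Suppose that we add points at a location on the left, at a location on the right, and at both. A mixed difference of the resulting sums $S$ isolates the intervals that contain both locations. This is a two-dimensional range query, and the marginal counts can encode weights.

**Theorem 4.1.** *In the cell-probe model, every deterministic solution of KSG-Update with error $n^{-4}$ has worst-case update time $\Omega((\log n/\log\log n)^2)$ on sets of at most $n$ points. This holds for every constant $k\ge1$, even without deletions.*

*Proof.* See Appendices A.1 and A.2. □

The same construction links the exponent $1/2$ in Table 1 to a well-studied task. In the *OuMv problem* [12], one receives a Boolean $L\times L$ matrix $M$ and then $L$ pairs $(u,v)$ of Boolean vectors. For each pair, one must decide whether $u^{\mathsf T}Mv>0$ before seeing the next.

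**Theorem 4.2.** *If KSG-Update with error $n^{-4}$ has amortized update time $O(n^{1/2-\eta})$ on the word RAM, where $0<\eta<1/2$, then OuMv can be solved in time $O(L^{3-2\eta})$.*

*Proof.* See Appendix A.3. □

Theorem 4.2 is only a reduction. None of our bounds assumes that OuMv is hard.

## 5 LOGARITHMIC UPDATES FOR THE 3KL

A *quadrant query* specifies a point $q$ and one of the four open quadrants with apex $q$. It asks for a point of $P$ in this quadrant that is nearest to $q$, if one exists.

**Theorem 5.1.** *A deterministic structure of size $O(n)$ supports insertions, deletions and quadrant queries in worst-case time $O(\log n)$, on the real RAM and on the word RAM.*

We first prove this theorem and then apply it to the estimator.

### 5.1 Quadrant Queries

**Box trees.** A *box tree* is a rooted tree whose nodes $v$ carry sets $R_v$. The root carries the plane. Each point of $P$ is carried by one leaf, and all other nodes carry rectangles $[a,a')\times[b,b')$. Let $w(v)$ be the longer side of $R_v$, with $w(v)=0$ for a point. The *gaps* of $v$ in an ancestor $u$ are the four distances between corresponding sides of $R_v$ and $R_u$. For a constant $K$, we require:

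- **(T1)** The root has at most one child, and other nodes have at most two. The set of a child lies in that of its parent. Two children arise by cutting the parent's rectangle along an axis-parallel line.
- **(T2)** Every rectangle has aspect ratio at most $K$.
- **(T3)** Every gap of a node $v$ in its parent is $0$ or at least $w(v)/K$.

Gaps add up along a path, and $w$ does not increase downwards. Hence (T3) also holds for the gaps of $v$ in any ancestor.

**Lemma 5.2.** *A box tree with $K=720$ and $O(n)$ nodes can be maintained so that an update adds and removes $O(1)$ nodes and edges and alters no other set $R_v$. Given the deepest node whose set contains the updated point, this takes time $O(1)$ on the real RAM and $O(\log n)$ on the word RAM.*

*Proof.* See Appendix A.4. □

**Clusters.** A box tree may be deep, so we maintain Frederickson's *topology tree* [8, 9] on it. For a tree of maximum degree three with $O(n)$ nodes, this is a sequence of $O(\log n)$ partitions of the nodes into connected *clusters*, with $O(n)$ clusters in total. It has these properties:

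- The bottom level consists of single nodes, and the top level has one cluster.
- Each cluster above the bottom is the union of one or two clusters of the level below.
- At most three edges leave a cluster. If there are three, the cluster is a single node.
- Adding or removing an edge takes worst-case time $O(\log n)$ and changes $O(\log n)$ clusters.

Let $\mathrm{top}(C)$ be the highest node of a cluster $C$. A *hole* of $C$ is a node outside $C$ whose parent is in $C$. The *region* of $C$ is $R_{\mathrm{top}(C)}$ minus the sets of the holes. The regions on each level partition the plane. Descending through the levels therefore finds the deepest node containing a given point in time $O(\log n)$.

Let $P(C)$ be the points of $P$ in the region of $C$. These are the points whose leaves belong to $C$. We call $C$ *ordinary* if it does not contain the root. An ordinary cluster with two holes is a single node, and its region is empty.

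**Witnesses.** We divide the points of each ordinary cluster $C$ into *classes*. If $C$ has no hole, then $P(C)$ is one class. If $C$ has one hole $v$, its region is the union of four overlapping *strips*: the parts of $R_{\mathrm{top}(C)}$ strictly left of, right of, below and above $R_v$. In this case we use a partition of $P(C)$ into four possibly empty classes, one inside each strip.

We store only the leftmost, rightmost, lowest and highest point of each class. These at most 16 points are the *witnesses* of $C$.

Witnesses can be merged in constant time. Let $C=C'\cup C''$ be ordinary, with $\mathrm{top}(C'')$ a hole of $C'$. Then $C$ has at most one hole, and there are three cases.

1. If $C$ has no hole, we unite all classes.
2. If the hole of $C$ is a hole of $C''$, then $C'$ and $C''$ have one hole each. Their strips lie in the corresponding strips of $C$, so we unite their classes direction by direction.
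3. If the hole of $C$ is a hole of $C'$, then $C'$ is a single node with two children. By (T1), all of $P(C)=P(C'')$ lies in one strip of $C$ and becomes one class.

After an update, we recompute bottom-up the witnesses of all clusters that changed or contain an endpoint of a changed edge. This takes time $O(\log n)$.

**Query algorithm.** Let $Q$ be an open axis-parallel square of side $s$. An ordinary cluster $C$ is *critical* for $Q$ if its region contains a corner of $Q$, or if its region meets $Q$ and $w(\mathrm{top}(C))\ge s$. This can be tested in constant time.

**Lemma 5.3.** *(a) If an ordinary cluster $C$ is not critical and has no witness in $Q$, then $P(C)\cap Q=\emptyset$. (b) Each level has $O(1)$ critical clusters.*

*Proof.* See Appendix A.5. □

To answer a query, let $Q$ be an open square in the given quadrant with corner $q$. Initially its side exceeds the distance from $q$ to every point of $P$. The set carried by the root's child provides such a length. We make the top cluster *active* and repeat these steps on each level:

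1. For each witness $p$ of an active cluster, test whether $p\in Q$. If so, remember $p$ and shrink $Q$ to side $\|p-q\|$.
2. Deactivate all ordinary clusters that are not critical for $Q$.
3. Unless this is the bottom level, replace each active cluster by its parts on the next level.

By Lemma 5.3(a), every point of $P\cap Q$ stays in an active cluster. On the bottom level every point is a witness, so finally $P\cap Q=\emptyset$. The last remembered point is therefore a nearest one, and the quadrant is empty if there is none. By Lemma 5.3(b), each level takes constant time. This proves Theorem 5.1.

### 5.2 Updating 3KL Estimates

Quadrant queries find both nearest neighbors and reverse nearest neighbors. For the latter we use the argument behind [22, Theorem 5.1].

**Lemma 5.4.** *The $k$ nearest neighbors of all points can be maintained in $O(n)$ space and worst-case time $O(\log n)$. Each update changes $O(1)$ neighbor lists.*

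*Proof.* For a point $q$, let $N(q)$ contain $k+1$ nearest points from each open quadrant of $q$, or all points of the quadrant if it has fewer. We find $N(q)$ with $O(1)$ queries and temporary deletions.

Consider another point $p\notin N(q)$. Its quadrant contains $k+1$ points $p'\in N(q)$ with $\|p'-q\|\le\|p-q\|$. As attribute values are distinct, equality holds for at most one of them. Hence $p$ is not among the $k$ nearest neighbors of $q$.

Each such $p'$ also satisfies $\|p'-p\|<\|p-q\|$, since $p$ and $p'$ lie in the same open quadrant. Hence $q$ is not among the $k$ nearest neighbors of $p$.

Inserting or deleting $q$ thus affects only the lists of $q$ and of the points in $N(q)$. We recompute the list of each such point $p$ from $N(p)$. □

**Theorem 5.5.** *3KL-Update has a deterministic solution with $O(n)$ space and worst-case update time $O(\log n)$. It is exact on the real RAM. On the word RAM it achieves error $n^{-c}$ for any constant $c$.*

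*Proof.* Lemma 5.4 maintains the distances $\epsilon_P$. We keep $X$ and $Y$ in balanced search trees. Among the other points, $\epsilon_X$ can change only for the $k$ predecessors and $k$ successors of the updated value, and likewise for $\epsilon_Y$. Thus $O(1)$ factors of $\Pi$ change. We replace them, adjust $H_{n-1}$ and evaluate (1).

On the word RAM we instead keep fixed-point sums of rounded logarithms and reciprocals. We always subtract the same rounded term that was added earlier, so errors do not accumulate over time. After scaling by a power of two, a logarithm is computed to $O(\log n)$ bits from $O(\log n)$ terms of its series. □

The real RAM structure obtains $\Pi$ by arithmetic and comparisons alone. The proof of the $\Omega(\log n)$ bound in [22, Theorem 4.1 and Corollary 4.5] only tests whether $\Pi=1$. Both bounds therefore concern the same algebraic task.

**Corollary 5.6.** *In the algebraic model of [22], 3KL-Update has complexity $\Theta(\log n)$.*

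## 6 SUBLINEAR UPDATES FOR THE KSG

By (2) and symmetry, it suffices to maintain $S_x$. Lemma 5.4 turns each update into a *record* with three steps: remove $O(1)$ intervals, insert or delete one value $x$ in $X$, and add $O(1)$ intervals. A search tree on $X$ with subtree sizes yields any single $h(J)$ in time $O(\log n)$. The middle step is the difficult one, since it changes $h(J)$ by $\pm1$ for every remaining interval that contains $x$.

### 6.1 Phases

Each of our structures is built for a set of $n$ points and then serves a *phase* of at most $B=o(n)$ updates. If construction takes time $T_0$ and a record takes time $T_1$, we obtain worst-case update time $O(T_0/B+T_1)$ by global rebuilding [19].

To see this, use rounds of $2\lceil B/8\rceil$ updates and keep a spare copy of $X$ and the intervals. In the first half of a round, freeze the copy and build a new structure from it. In the second half, apply the round's records to the copy and the new structure, two per update. The new structure answers during the next round. For our choices of $B$ and large $n$, two consecutive rounds contain at most $B$ updates.

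The two deterministic structures share the following components.

**Short and new intervals.** Let $h_0(J)$ be the value of $h(J)$ at the start of the phase. An initial interval is *long* if $h_0(J)\ge5B$ and *short* otherwise. Intervals added during the phase are *new*. We maintain the terms of short and new intervals individually, with a table of $H_0,\dots,H_{n+B}$.

There are $O(B)$ new intervals. A short interval contains at most $5B+1$ initial values of $X$. If it contains $x$, it contains all values between $x$ and its center, so its center is within $O(B)$ positions of $x$ in the sorted initial set $X$. Different intervals have different centers. Short and new intervals therefore cost $O(B+\log n)$ time per update.

**Long intervals.** We regard each long interval $[l,r]$ as a point $(l,r)$ and build a kd-tree, splitting alternately at the medians of $l$ and $r$. Removed intervals are marked as dead. Each node stores the extreme values of $l$ and $r$ among its initial intervals. A value $x$ *crosses* the node if

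$$l_{\min}\le x<l_{\max}\qquad\text{or}\qquad r_{\min}<x\le r_{\max}.$$

Otherwise $x$ lies in none of the node's intervals or in all of them. In the latter case we say that $x$ *covers* the node.

Each of the two conditions passes from a child to its parent. At a split by $l$, at most one child satisfies the first, and at a split by $r$, at most one satisfies the second. Hence $x$ crosses $O(2^{j/2})$ nodes of depth $j$ and $O(\sqrt n)$ nodes overall.

### 6.2 Exact Updates

**Theorem 6.1.** *On the real RAM, KSG-Update has an exact deterministic solution with $O(n)$ space and worst-case update time $\tilde O(n^{2/3})$.*

*Proof.* Let $B=\lceil n^{1/3}\rceil$. Cut the kd-tree at the first depth where every node has at most $B$ intervals, and call these nodes *buckets*. There are $O(n/B)$ buckets, and any value crosses $O(\sqrt{n/B})$ of them.

A bucket stores an offset $o$ and, for each living interval, a number $\bar h(J)$ with $h(J)=\bar h(J)+o$. It also stores the table

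$$F(t)=\sum_{J}H_{\bar h(J)+t},\qquad t=-B,\dots,B.$$

Its contribution to $S_x$ is $F(o)$. Each $\bar h(J)$ is a value that $h(J)$ had during the phase, so $\bar h(J)\ge4B$.

The key step is to compute the whole table in time $\tilde O(B)$. Let $f(t)=\prod_J(t+\bar h(J))$. This polynomial has no zero in $[-B,B]$, and

$$F(t)-F(t-1)=\sum_J\frac1{\bar h(J)+t}=\frac{f'(t)}{f(t)}. \tag{3}$$

A product of $B$ linear factors can be expanded with $\tilde O(B)$ arithmetic operations. The same bound holds for evaluating a polynomial of degree at most $B$ at $O(B)$ points [23, Chapters 8 and 10]. We compute $F(0)$ directly and obtain the other entries from (3).

When $x$ is inserted or deleted, we change the offset of each covered bucket by $\pm1$. Each bucket that is crossed or loses an interval is rebuilt: we set $\bar h(J)$ to the current $h(J)$, reset $o$ to $0$ and recompute the table. Thus $|o|\le B$ throughout. Finally we add up the values $F(o)$.

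Construction takes time $\tilde O(n)$, and the tables occupy $O(n)$ space. The update time is

$$\tilde O\!\left(\frac nB+B+B\sqrt{n/B}\right)=\tilde O(n^{2/3}).\qquad\square$$

### 6.3 Updates with Finite Precision

Theorem 6.1 counts operations on exact numbers, which can be long. The next result accounts for all rounding. It replaces the tables by polynomials of logarithmic degree.

**Theorem 6.2.** *For every constant $c>0$, KSG-Update with error $n^{-c}$ has a deterministic word RAM solution with $\tilde O(n)$ space and worst-case update time $\tilde O(\sqrt n)$.*

*Proof.* Let $B=\lceil\sqrt n\rceil$ and $d=\lceil c\log_2(2n)\rceil+3$. For a long interval $J$, put $y=h_0(J)-B\ge4B$. Throughout the phase, $h(J)=y+e$ for an integer $e\in[0,2B]$. Newton's forward difference formula gives the finite expansion

$$H_{y+e}=H_y+\sum_{j\ge1}\frac{(-1)^{j-1}}{j\,(y+1)\cdots(y+j)}\;e(e-1)\cdots(e-j+1). \tag{4}$$

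The $j$-th term has absolute value at most $(e/y)^j\le2^{-j}$. Truncating after $d$ terms therefore costs at most $2^{-d}$.

We round the remaining fractions in (4), and the reciprocals in all harmonic numbers, to multiples of $2^{-\lambda}$. This costs at most $2^{-\lambda}(2n+d(2B)^d)$, which is at most $2^{-d}$ for some $\lambda=O(\log^2n)$. Substituting $e=B+t$ yields a polynomial $g_J$ of degree at most $d$ such that $2^\lambda g_J$ has integer coefficients and

$$|g_J(t)-H_{h_0(J)+t}|\le2^{1-d}\qquad\text{for all integers }|t|\le B. \tag{5}$$

Each kd-tree node $v$ stores an offset $o_v$, initially $0$, and a polynomial $G_v$. At the leaf of $J$ we set $G_v(t)=g_J(t+o_v)$, or $G_v=0$ if $J$ is dead. At a node with children $v'$ and $v''$ we set

$$G_v(t)=G_{v'}(t+o_v)+G_{v''}(t+o_v).$$

When $x$ is inserted or deleted, we descend through the crossed nodes and change the offset of each maximal covered node by $\pm1$. We then recompute bottom-up the polynomials of these nodes, of newly dead leaves, and of their ancestors. This concerns $O(\sqrt n)$ nodes.

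Leaves are never crossed. Hence the offsets on the path to $J$ sum to $h(J)-h_0(J)$, and

$$G_{\mathrm{root}}(0)=\sum_{J\text{ long and living}}g_J\bigl(h(J)-h_0(J)\bigr).$$

An update changes at most one offset per path, so all partial sums of offsets lie in $[-B,B]$. The coefficients of $2^\lambda G_v$ are therefore integers of $O(\log^2n)$ bits. We compute them exactly, in polylogarithmic time per node. Construction takes time $\tilde O(n)$, and the update time follows.

By (5), the error in $S(P)/|P|$ is at most $2^{2-d}$. Evaluating the rest of (2) to the same precision gives a total error of at most $2^{3-d}\le(2n)^{-c}\le|P|^{-c}$. □

### 6.4 Polylogarithmic Updates

For monitoring, an error below the usual statistical scale $n^{-1/2}$ may be enough. Sampling achieves this much faster.

**Theorem 6.3.** *Let $c>0$ be a constant. KSG-Update has a randomized real RAM solution with $O(n)$ space and worst-case update time $O(\log^4n)$. For every fixed update sequence, each reported value has error $O(1/(\sqrt n\log n))$ with probability at least $1-n^{-c}$.*

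*Proof.* Let $\sigma=\lceil\log^2n\rceil$ and $B=\lfloor n/\sigma\rfloor$. At the start of a phase we compute $S_x$ exactly in time $O(n\log n)$. In each update we account exactly for the removed and added intervals. The remaining change is $\pm\sum 1/h^+(J)$. This sum runs over the remaining intervals that contain $x$, and $h^+$ denotes the value of $h$ with $x$ present.

Suppose that the center of such an interval $J$ is the $j$-th value of $X$ to the left or right of $x$. Then $h^+(J)\ge\max(1,j-1)\ge j/2$.

For each side of $x$ and each integer $0\le i\le\log_2(2n)$, we draw $\sigma$ independent ranks $j$ uniformly from $[2^i,2^{i+1})$. A draw contributes $2^i/(\sigma h^+(J))$ if the $j$-th value on that side is the center of a remaining interval $J\ni x$. Otherwise it contributes $0$. The contributions sum to an unbiased estimate of $\sum1/h^+(J)$, and each lies in $[0,2/\sigma]$.

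A phase has $O(B\sigma\log n)=O(n\log n)$ independent draws. By Hoeffding's inequality, the error in $S_x$ at a given time is $O(\sqrt n\log n/\sigma)$ with probability at least $1-n^{-c-1}$. The same holds for $S_y$, and dividing by $|P|$ gives the claimed error. An update makes $O(\sigma\log n)$ draws, each taking time $O(\log n)$. Rebuilding adds $O(\log^3n)$ per update. □

## 7 CONCLUSIONS

We have shown that 3KL estimates can be maintained in optimal logarithmic time and linear space. The KSG estimate can be maintained exactly in sublinear time. At error $n^{-4}$ on the word RAM, its deterministic worst-case update time is asymptotically larger than that of the 3KL.

**Future Work.** The exact complexity of KSG-Update remains open. At error $n^{-4}$, our bounds leave a gap between $(\log n/\log\log n)^2$ and $\tilde O(\sqrt n)$. We also do not know whether the exponent $2/3$ for exact updates can be lowered. Finally, we have not implemented the structures, and the constants of the real RAM box tree are large. Its dyadic variant is the natural starting point for experiments.

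## A FORMAL PROOFS

### A.1 A Construction for Both Reductions

Let $\kappa=k+1$. We build point sets from *groups* of $\kappa$ points. Each point has an integer *position* $\xi$ with $|\xi|\le\Lambda$. There are two kinds of groups.

- A *blob* has all its points at one odd position.
- A *span* $[l,r]$, where $l<r$ are multiples of 4, has one *anchor* at position $(l+r)/2$ and $k$ *partners* at position $r$.

The groups of a set have distinct numbers $g\in\{0,\dots,G-1\}$. Let $\nu=\kappa G$. Point $j\in\{0,\dots,k\}$ of group $g$, with position $\xi$, receives the coordinates

$$(4\nu\xi+\kappa g+j,\;\;20\nu\Lambda g+j).$$

No value repeats within an attribute. Distances within a group are at most $9\nu\Lambda$, and distances between groups are larger. So the $k$ nearest neighbors of a point are the other points of its group. This has four consequences.

1. Every $y$-interval contains exactly the values of its own group.
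2. The $x$-interval of a blob point has radius at most $k$, so it contains only points with the same position.
3. The $x$-interval of a partner has its left end at the anchor.
4. The $x$-interval of the anchor of $[l,r]$ has its ends within $2\nu$ of $4\nu l$ and $4\nu r$. It contains the blobs with positions in $(l,r)$ entirely and meets no other blob.

Let $P$ be a set of groups. Let $U_0,U_1,V_0,V_1$ be sets of blobs, and put $P_{ij}=P\cup U_i\cup V_j$. We assume the following.

- The blobs of $U_0$ and $U_1$ lie left of all anchors.
- In each $P_{ij}$, no blob of $U_i$ or $V_j$ shares its position with another blob.
- Each span contains either equally many blobs of $U_1$ and $U_0$, or one more of $U_1$. The same holds for $V_1$ and $V_0$.

A span is *hit* if it gains a blob in both comparisons.

**Lemma A.1.** *Let $h$ denote the value of a span's anchor interval in $P_{00}$. Then*

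$$\Delta:=S(P_{10})+S(P_{01})-S(P_{00})-S(P_{11})=\sum_{\text{hit spans}}\varphi(h),$$

*where*

$$\varphi(h)=\sum_{i=1}^{\kappa}\frac{\kappa}{(h+i)(h+\kappa+i)}.$$

*Proof.* A contribution to $S(P_{ij})$ cancels in $\Delta$ if it is independent of $i$ or independent of $j$. By the four consequences above, this applies to all $y$-terms, all blob points, all partners and all anchors of spans that are not hit. The anchor of a hit span contributes $2H_{h+\kappa}-H_h-H_{h+2\kappa}=\varphi(h)$. □

### A.2 Proof of Theorem 4.1

In *weighted range counting*, up to $m$ points $(a,b)\in\{1,\dots,M\}^2$ are inserted, with weights $\omega\in\{0,\dots,M-1\}$. Here $M$ is a suitable fixed polynomial in $m$. After reflecting both axes, a query $(a_0,b_0)$ asks for the total weight of the points with $a\ge a_0$ and $b\ge b_0$. Larsen [18] proved that, with cells of $\Theta(\log m)$ bits, worst-case insertion time $t_u$ and query time $t_q$ satisfy

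$$t_q=\Omega\bigl((\log m/\log(t_u\log m))^2\bigr). \tag{6}$$

**Encoding.** Set

$$Z=mM,\qquad L=(M+1)Z,\qquad W=10m(m+2),\qquad N=20mWL^2.$$

We take $\Lambda=8L+1$ and $G=N+WL+m+2$. The initial set consists of $N$ blobs at position $1$ and, for each $z\in\{1,\dots,L\}$, of $W$ blobs at position $-4(L+z)+1$.

To insert $(a,b)$ with weight $\omega$, let $z=aZ+\omega<L$ and insert the span $[-4(L+z),\,4(L+b)]$. Its anchor lies in $(-2L,2L)$, and it contains exactly $N+Wz$ initial blobs.

For a query $(a_0,b_0)$, let $U_0=V_0=\emptyset$. Let $U_1$ be one blob at $-4(L+a_0Z)+3$, and let $V_1$ be one blob at $4(L+b_0)-1$. Both positions are $3$ modulo $4$ and thus unused. Lemma A.1 applies, and a span is hit exactly if $a\ge a_0$ and $b\ge b_0$.

**Decoding.** An anchor's interval contains its own span and at most $\kappa m$ span points in total. Therefore

$$\kappa(N+Wz)\le h\qquad\text{and}\qquad h+2\kappa\le\kappa(N+Wz+m+2).$$

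It follows that $\varphi(h)=(N+s)^{-2}$, where $s=Wz+\theta\le WL$ for some $\theta\in[0,m+2]$. By Taylor's theorem,

$$0\le(N+s)^{-2}-N^{-2}+2sN^{-3}\le3s^2N^{-4}.$$

Consequently,

$$\left|\frac{N^3}{2W}\varphi(h)-\Bigl(\frac N{2W}-z\Bigr)\right|\le\max\Bigl(\frac{m+2}{W},\frac{3WL^2}{2N}\Bigr)\le\frac1{10m}.$$

The integer $N/(2W)=10mL^2$ is divisible by $Z$, and $z\equiv\omega\pmod Z$. Thus $N^3\Delta/(2W)$ is within $1/10$ of an integer congruent to $-\sum\omega$ modulo $Z$, where the sum runs over the hit spans.

Each $P_{ij}$ has at least $2N$ points. By (2), its reported estimate determines $S(P_{ij})$ up to $(2N)^{-3}$. Even after rounding the four estimates to $O(\log N)$ bits, we obtain $\Delta$ up to $N^{-3}$, and hence $N^3\Delta/(2W)$ up to $1/10$. Rounding recovers the integer. Since $0\le\sum\omega<Z$, it determines the answer.

**Cost.** The memory contents after inserting the initial blobs do not depend on the input. We represent each cell by its bitwise XOR with these contents, which makes initialization free in the cell-probe model. We also store the number of spans and the last estimate.

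A weighted insertion takes $\kappa$ insertions into $P$. A query simulates $O(1)$ insertions and discards their writes. If the worst-case update time is $t$, we therefore have $t_u,t_q=O(t+1)$.

Given $n$, choose the largest $m$ with $\kappa G\le n$. Then $\log m=\Theta(\log n)$, and all coordinates have $O(\log n)$ bits. Either $t\ge\log^2n$, or (6) gives $t=\Omega((\log n/\log\log n)^2)$. □

### A.3 Proof of Theorem 4.2

Let $P$ contain the span $[-4(L+a),\,4(L+b)]$ for each entry $M_{ab}=1$. For each $a$, the set $U(u)$ has a blob at $-4(L+a)+1$ if $u_a=1$, and at $-4(L+a)-1$ otherwise. For each $b$, the set $V(v)$ has a blob at $4(L+b)-1$ if $v_b=1$, and at $4(L+b)+1$ otherwise.

Apply Lemma A.1 with $U_0=U(0)$, $U_1=U(u)$, $V_0=V(0)$ and $V_1=V(v)$. The span of $(a,b)$ is hit exactly if $u_a=v_b=1$. All four sets have the same size $n=O(L^2)$.

A hit span has $h+2\kappa\le n$, so $\varphi(h)\ge4/n^2$. Thus $\Delta=0$ if $u^{\mathsf T}Mv=0$, and $\Delta\ge4/n^2$ otherwise. The four estimates determine $\Delta$ up to $4/n^3<2/n^2$, which distinguishes the two cases.

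Moving the blobs takes $O(L)$ updates per pair. Including the construction of $P$, there are $O(L^2)$ updates, each of amortized cost $O(L^{1-2\eta})$. □

### A.4 Proof of Lemma 5.2

A *box* $A$ is a half-open rectangle together with a *size* $\tau(A)>0$ such that both sides lie in $[\tau(A),2\tau(A)]$. Points have size $0$, and the plane has size $\infty$. We write $A\sqsubseteq D$ if $A\subseteq D$, $\tau(A)\le\tau(D)$, and every gap of $A$ in $D$ is $0$ or at least $\tau(A)$. This relation is reflexive and transitive.

**Claim 1.** *Let $E$ be a box or the plane. Let $Z\subseteq E$ be a non-empty set of diameter at most $d$, where $d>0$. From the bounding rectangle of $Z$, one can find in constant time a box $D\sqsubseteq E$ containing $Z$ such that:*

1. *either $D=E$ and $\tau(E)\le9d$, or $\tau(D)=3d$;*
2. *every box or point $A\subseteq Z$ with $A\sqsubseteq E$ satisfies $A\sqsubseteq D$.*

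*Subproof.* If $\tau(E)\le9d$, take $D=E$. Otherwise treat each axis separately. Let $[e,e')$ be the projection of $E$, and let $z$ be the infimum of the projection of $Z$. As the projection of $D$, take

- $[e,e+6d)$ if $z<e+4d$,
- $[e'-6d,e')$ if $z>e'-5d$,
- $[z-d,z+2d)$ otherwise.

Since $e'-e>9d$, these cases are disjoint, and every gap of $D$ in $E$ is $0$ or at least $3d$. Each side of $D$ lies on a side of $E$ or has distance at least $d$ from $Z$. As $\tau(A)\le d$, this gives (2). ■

**Structure.** The tree alternates between *cells* and *hubs*. The root is a cell. A cell $E$ is either empty or has one child $A\sqsubseteq E$, which is a point of $P$ or a hub.

A hub is a box that is divided by a grid into boxes of a common size $\tau'$. These boxes are cells. We require that $\tau'$ is at most the size of the hub and that the hub's sides are at most $720\tau'$. So a hub has $O(1)$ cells, each of which is $\sqsubseteq$ the hub. We represent the grid by a binary tree of cuts along grid lines.

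Every hub has at least two non-empty cells. Hence there are fewer than $n$ hubs and $O(n)$ nodes.

Property (T1) is immediate. Inside a grid, all side lengths and all non-zero gaps lie between $\tau'$ and $720\tau'$. A non-zero gap of a hub in its parent cell is at least half the hub's longer side. This gives (T2) and (T3).

**Deletion.** Remove the leaf of the point. If a hub is left with only one non-empty cell, remove the hub and its grid. Attach the child of that cell to the hub's parent cell. Transitivity of $\sqsubseteq$ preserves the invariant.

**Insertion.** The deepest node containing the new point $p$ is a cell $E$. If $E$ is empty, attach $p$. Otherwise $E$ has a child $A$ with $p\notin A$. Let $d>0$ be the diameter of $A\cup\{p\}$. Claim 1 gives a box $D\ni p$ with $A\sqsubseteq D\sqsubseteq E$ and $d/2\le\tau(D)\le9d$.

We next find a box $A'$ with

$$A\sqsubseteq A'\sqsubseteq D,\qquad p\notin A',\qquad \tau(A')\ge d/40.$$

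If $\tau(A)\ge d/40$, take $A'=A$. Otherwise $A$ has diameter less than $d/20$, and we apply Claim 1 to the set $A$ inside $D$ with parameter $d/20$. The resulting box $A'$ has size between $3d/20$ and $9d/20$. Its diameter is less than $d$, so it does not contain $p$.

Let $\tau'=\tau(A')$. Each non-zero gap of $A'$ in $D$ is at least $\tau'$ and can be divided into pieces with lengths in $[\tau',2\tau']$. This yields a grid on $D$ that has $A'$ as a cell. The sides of $D$ are at most $18d\le720\tau'$, so repeated subtraction finds the grid in constant time.

We make $D$ a hub and the child of $E$. Then we attach $A$ to the cell $A'$, and $p$ to the cell that contains it. All invariants hold.

**Word RAM.** Shift the coordinates to be non-negative and use dyadic squares as boxes, with the side length as size. In an insertion, let $D$ be the smallest dyadic square containing $A\cup\{p\}$. It is found in time $O(\log n)$. Its four quadrants form the grid and separate $A$ from $p$. Nested dyadic squares satisfy $\sqsubseteq$, so the same invariants hold, and all numbers are integers of $O(\log n)$ bits. □

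### A.5 Proof of Lemma 5.3

Let $Q=(a,a')\times(b,b')$.

(a) Suppose that $p\in P(C)\cap Q$. Since $C$ is not critical, $w(\mathrm{top}(C))<s$ and the region contains no corner of $Q$. The class of $p$ lies in a product of intervals $I\times I'$ inside the region, namely a strip or $R_{\mathrm{top}(C)}$.

As $I\times I'$ contains no corner, either $I$ avoids both $a$ and $a'$, or $I'$ avoids both $b$ and $b'$. By symmetry, assume the former. Then $I\subseteq(a,a')$, because $x_p\in I$.

The interval $I'$ is shorter than $s$, so it avoids at least one of $b$ and $b'$. If it avoids $b$, it lies above $b$, and the lowest point of the class is in $Q$. If it avoids $b'$, the highest point of the class is in $Q$. In both cases $Q$ contains a witness, a contradiction.

(b) The regions on one level are disjoint, so at most four contain a corner of $Q$. Let $C$ be any other critical cluster, and let $z\in Q$ lie in its region. Then $C$ has at most one hole. By (T2), both sides of $R_{\mathrm{top}(C)}$ are at least $s/K$, so this rectangle contains a square of side $s/K$ that contains $z$.

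If $C$ has no hole, or its hole $v$ has $w(v)\le s/(2K)$, then at least three quarters of this square belong to the region.

Otherwise $z$ lies in a strip whose thickness is a non-zero gap of $v$. By (T3), this thickness exceeds $s/(2K^2)$. The other side of the strip is at least $s/K$. So the strip contains a square of side $s/(2K^2)$ that contains $z$.

In both cases the region occupies area at least $s^2/(4K^4)$ within the square of side $3s$ concentric with $Q$. Hence there are at most $4+36K^4$ critical clusters on the level. □

## REFERENCES

[1] S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. 1998. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM* 45, 6, 891–923.

[2] J. L. Bentley. 1975. Multidimensional binary search trees used for associative searching. *Commun. ACM* 18, 9, 509–517.

[3] S. N. Bespamyatnikh. 1998. An optimal algorithm for closest-pair maintenance. *Discrete Comput. Geom.* 19, 175–195.

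[4] P. B. Callahan and S. R. Kosaraju. 1995. Algorithms for dynamic closest pair and n-body potential fields. In *Proc. SODA*, 263–272.

[5] T. M. Chan, Y. Nekrich, and M. Smid. 2019. Orthogonal range reporting and rectangle stabbing for fat rectangles. arXiv:1905.02322.

[6] B. Chazelle and H. Edelsbrunner. 1987. Linear space data structures for two types of range search. *Discrete Comput. Geom.* 2, 113–126.

[7] S. de Berg, J. Conradi, I. van der Hoog, and E. Rotenberg. 2026. Dynamic quadtrees and the Real-RAM. arXiv:2611.41285.

[8] G. N. Frederickson. 1997. Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees. *SIAM J. Comput.* 26, 2, 484–538.

[9] G. N. Frederickson. 1997. A data structure for dynamically maintaining rooted trees. *J. Algorithms* 24, 1, 37–65.

[10] A. Gorle and T. Weissman. 2026. A Poisson transition and bias law for KSG mutual-information estimation. arXiv:2610.37941.

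[11] L. Greengard and V. Rokhlin. 1987. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 2, 325–348.

[12] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. 2015. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proc. STOC*, 21–30.

[13] N. Ho, H. Vo, M. Vu, and T. B. Pedersen. 2019. AMIC: An adaptive information theoretic method to identify multi-scale temporal correlations in big time series data. arXiv:1906.09995.

[14] S. Kapoor and M. Smid. 1996. New techniques for exact and approximate dynamic closest-point problems. *SIAM J. Comput.* 25, 4, 775–796.

[15] F. Keller, E. Müller, and K. Böhm. 2015. Estimating mutual information on data streams. In *Proc. SSDBM*.

[16] L. F. Kozachenko and N. N. Leonenko. 1987. Sample estimate of the entropy of a random vector. *Problemy Peredachi Informatsii* 23, 2, 9–16.

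[17] A. Kraskov, H. Stögbauer, and P. Grassberger. 2004. Estimating mutual information. *Phys. Rev. E* 69, 066138.

[18] K. G. Larsen. 2012. The cell probe complexity of dynamic range counting. In *Proc. STOC*, 85–94.

[19] M. H. Overmars. 1983. *The Design of Dynamic Data Structures.* LNCS 156. Springer.

[20] M. H. Overmars and C.-K. Yap. 1991. New upper bounds in Klee's measure problem. *SIAM J. Comput.* 20, 6, 1034–1045.

[21] M. Vollmer and K. Böhm. 2019. Iterative estimation of mutual information with error bounds. In *Proc. EDBT*.

[22] M. Vollmer, I. Rutter, and K. Böhm. 2018. On complexity and efficiency of mutual information estimation on static and dynamic data. In *Proc. EDBT*.

[23] J. von zur Gathen and J. Gerhard. 2013. *Modern Computer Algebra* (3rd ed.). Cambridge University Press.
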